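# Asymmetry in k-Center with Dynamic Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gørtz and Wirth approximate the asymmetric weighted $k$-center problem within $O(\log^* n)$. We determine how much of this guarantee survives when distances also vary over time, by a factor of at most $\beta$, and one set of centers must serve every time slot.

Unless $NP\subseteq DTIME(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio below $\beta+\log^* n-O(1)$, even with unit weights and three slots. We match this with a $(\beta+\log^* n+O(1))$-approximation for arbitrary weights and any number of slots. The previous bound was $O(\beta\log^* n)$. The additive constants do not depend on $\beta$.

With two slots, the symmetric problem has a 3-approximation for every $\beta$. For the asymmetric problem we prove a lower bound of $\beta+\log^* n-\log^*\beta-O(1)$, for $\beta\le\frac12\log\log\log n$ and under the same assumption. Hence the known $O(\log^* n)$ bicriteria algorithm for two slots cannot do without its extra centers.

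## 1 Introduction

Suppose you are choosing sites for ambulance stations, and you want the slowest response to be as quick as possible. Travel time in a city depends on the direction of the trip. It also depends on the hour, and the stations cannot be moved between the morning and evening rush. Each of these difficulties is well understood alone. This paper asks what they cost together.

**Definition 1 (Weighted $k$-Center with Dynamic Distances).** *We are given $n$ vertices $V$, weights $w:V\to\mathbb Q^+$, a budget $W$, and distance functions $d_1,\dots,d_T$, one per* time slot*. Each $d_t$ satisfies $d_t(v,v)=0$ and the triangle inequality, but may be asymmetric or infinite. Find $S\subseteq V$ with $w(S)\le W$ that minimizes the radius*
$$\max_t\ \max_{v\in V}\ d_t(S,v),\qquad\text{where } d_t(S,v)=\min_{u\in S}d_t(u,v).$$
*The instance has* spread *at most $\beta$ if $d_t(u,v)\le\beta\, d_s(u,v)$ for all $s,t,u,v$. With unit weights we write $k$ for $W$.*

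For one slot and unit weights, Panigrahy and Vishwanathan [11] found an $O(\log^* n)$-approximation, and Archer [1] improved the ratio to $O(\log^* k)$. Gørtz and Wirth [9] obtained $O(\log^* n)$ with weights. Chuzhoy et al. [5] proved a lower bound of $\log^* n-O(1)$, assuming
$$NP\not\subseteq DTIME\big(n^{O(\log\log n)}\big).\tag{H}$$

**Dynamic Distances.** Bhatia et al. [3] gave a $(1+\beta)$-approximation for symmetric distances and unit weights, and a 3-approximation when there are just two slots. With three slots and unbounded spread, a reduction from three-dimensional matching rules out every finite ratio; see also Chakrabarty et al. [4], who treat other objectives too. For two asymmetric slots, Bhatia et al. achieve ratio $O(\log^* n+\nu)$ by opening $k(1+3/(\nu+1))$ centers, for a parameter $\nu$.

In their table of $k$-center variants, Gørtz and Wirth list this bicriteria result as the asymmetric counterpart of the ratio $1+\beta$. If the budget must be respected, the known results leave a gap. Solving one slot with the algorithm of [9] gives $O(\beta\log^* n)$, while the lower bounds above give only about $\max\{\beta,\log^* n\}$. We know of no better bounds. The true ratio might have been the maximum of the two penalties, or their product. We show that it is their sum.

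### Results and Organization

**Table 1.** Approximation ratios for spread $\beta$, with no extra centers. The lower bounds assume (H) and hold for unit weights. The asymmetric upper bounds allow arbitrary weights. †For $\beta\le\frac12\log\log\log n$.

| Slots | Symmetric, unit weights | Asymmetric, lower bound | Asymmetric, upper bound |
|---|---|---|---|
| 1 | 2 [10] | $\log^* n-O(1)$ [5] | $O(\log^* n)$ [9] |
| 2 | 3 [3] | $\beta+\log^* n-\log^*\beta-O(1)$† **Here** | $\beta+\log^* n+O(1)$ **Here** |
| $\ge3$ | $1+\beta$ [3] | $\beta+\log^* n-O(1)$ **Here** | $\beta+\log^* n+O(1)$ **Here** |

Table 1 lists the results. Every $O(1)$ is an absolute constant, which we have not tried to optimize. For example, under (H), the threshold for three slots and $\beta=\log^* n$ is $2\log^* n\pm O(1)$. For two slots an additive gap of $\log^*\beta+O(1)$ remains in the stated range, and we do not determine the threshold for larger $\beta$.

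Section 2 fixes notation, and Section 3 recalls the earlier work that we use. The algorithm is in Section 4. Section 5 proves the lower bounds, first for three slots and then for two.

## 2 Definitions

Logarithms are to base 2, and $\log^* n$ is the number of times the logarithm must be applied to bring $n$ down to at most 1. For $x\in\mathbb R_{\ge0}^V$ we call $x(U)=\sum_{u\in U}x_u$ the *mass* of $U$.

**Definition 2 (Neighborhoods).** *Given a radius $R$, let $\Gamma_t^-(v)=\{u:d_t(u,v)\le R\}$. Let $\Gamma^-(v)=\bigcup_t\Gamma_t^-(v)$ and $\Gamma^+(u)=\{v:u\in\Gamma^-(v)\}$.*

**Definition 3 (Fractional Cover).** *A* fractional cover *is a vector $x\ge0$ with $\sum_v w(v)x_v\le W$ and $x(\Gamma_t^-(v))\ge1$ for all $v$ and $t$. The* fractional weight *of $A\subseteq V$ is $\mu(A)=\sum_{v\in A}w(v)x_v$.*

We may assume that the optimum radius $R_{\mathsf{OPT}}$ is finite. It is one of the $Tn^2$ input distances. By linear programming we find the least input distance $R$ that admits a fractional cover, and we fix such a cover $x$. Then $R\le R_{\mathsf{OPT}}$.

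**Definition 4 (Interior).** *The* interior *of $A\subseteq V$ is $A^\circ=\{v\in A: x(\Gamma^-(v)\cap A)\ge1\}$.*

Note that $A'\subseteq A$ implies $(A')^\circ\subseteq A^\circ$. Our hard instances all have the following form.

**Definition 5 (Two-Speed Graph).** *A* two-speed graph *is a digraph in which, for each slot, each edge is either* fast*, with length 1, or* slow*, with length $\beta\ge1$. The function $d_t$ is the shortest-path distance in slot $t$.*

A two-speed graph has spread at most $\beta$.

## 3 Review of Earlier Techniques

The algorithms of [1, 9, 11] start with a *reduce* phase. This removes the center capturing vertices (CCVs), those $v$ with $\Gamma^-(v)\subseteq\Gamma^+(v)$. What remains can be covered at constant radius with budget to spare. An *augment* phase then spends the spare budget on about $\log^* n$ rounds of greedy set cover. We keep this outline. From Archer [1] we take two further ideas: measuring progress by uncovered fractional mass, and growing the covered region by one step between greedy rounds.

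The lower bounds use three published results. Throughout, $\psi$ is a 3SAT formula of size $N$.

**Fact 1 (Gap Matching [12]).** *There is a constant $\varepsilon_0>0$ and a polynomial-time reduction from $\psi$ to a set of triples in $X_1\times X_2\times X_3$, where $|X_1|=|X_2|=|X_3|=q$, with the following property. If $\psi$ is satisfiable, there are $q$ disjoint triples. Otherwise there are at most $(1-\varepsilon_0)q$.*

A *label cover* instance is a bipartite graph on $Y\cup Z$, with label sets $\Sigma_Y,\Sigma_Z$ and a map $\pi_{yz}:\Sigma_Y\to\Sigma_Z$ for each edge. A labeling $\ell$ satisfies $yz$ if $\pi_{yz}(\ell(y))=\ell(z)$.

**Fact 2 (Label Cover [2, 8, 13]).** *Given $\psi$ and $0<\varepsilon\le1/2$, one can build in time $N^{O(\log(1/\varepsilon))}$ a biregular label cover instance whose degrees and label sets have size $(1/\varepsilon)^{O(1)}$. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\varepsilon$ fraction.*

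Both gaps are preserved by taking disjoint copies of an instance.

**Fact 3 (Intersecting Families [7, Lemma 2.5 and its proof]).** *Suppose that any $s$ members of $\mathcal F\subseteq2^\Sigma$, not necessarily distinct, share at least $\tau$ elements. Let $\xi=1-1/s-p>0$. A set containing each element independently with probability $p$ belongs to $\mathcal F$ with probability at most $e^{-2\tau\xi^2}/(1-e^{-2s\xi^2})$.*

Chuzhoy et al. [5] build their instances by stacking hypergraphs of the following kind, which come from Dinur et al. [6, 7]. The lemma is not new. We include its proof because we need the size bounds.

**Lemma 1 (Gap Hypergraph).** *There is an integer constant $c\ge1$ such that, given $\psi$ and an integer $r\ge2$, we can build in time $N^{O(\log r)}2^{O(r^c)}$ a hypergraph $H(r)$ with at most $2^{r^c}$ times as many hyperedges as vertices. If $\psi$ is satisfiable, some $1/r$ fraction of the vertices meets every hyperedge. Otherwise every set of at least a $1/r$ fraction of the vertices contains a hyperedge.*

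*Proof.* Apply Fact 2 with $\varepsilon=1/(64r^7)$, and let $s=2r$. The vertices are the pairs $(y,f)$ with $y\in Y$ and $f:\Sigma_Y\to\{1,\dots,r\}$. Write $F(f)=\{a:f(a)\ne1\}$. Suppose $y$ and $y'$, possibly equal, have a common neighbor $z$. The vertices $(y,f_1),\dots,(y,f_s),(y',f_1'),\dots,(y',f_s')$ form a hyperedge if
$$\pi_{yz}\Big(\bigcap_iF(f_i)\Big)\cap\pi_{y'z}\Big(\bigcap_iF(f_i')\Big)=\emptyset .$$
The size bounds hold because the degrees and $|\Sigma_Y|$ are $r^{O(1)}$. If $\ell$ satisfies all edges, then $\{(y,f):f(\ell(y))=1\}$ meets every hyperedge.

Conversely, suppose a set $U$ has at least a $1/r$ fraction of the vertices and contains no hyperedge. Call $y$ *good* if $U$ has at least a $1/(2r)$ fraction of the pairs $(y,f)$. At least a $1/(2r)$ fraction of $Y$ is good. For $p=1-1/r$ and $\tau=4r^3$, the bound in Fact 3 is at most $2re^{-2r}<1/(2r)$. So each good $y$ has $s$ vertices in $U$ whose sets $F(f)$ intersect in a set $C_y$ with $|C_y|<\tau$.

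If good $y,y'$ have a common neighbor $z$, then $\pi_{yz}(C_y)$ meets $\pi_{y'z}(C_{y'})$. In particular $C_y\neq\emptyset$. Label each good $y$ at random from $C_y$. For each $z$ with a good neighbor, fix one such neighbor $y'$, and label $z$ with the projection of an independent random element of $C_{y'}$. The expected fraction of satisfied edges is at least $1/(2r\tau^2)>\varepsilon$, so $\psi$ is satisfiable. □

## 4 Asymmetric Weighted k-Center with Dynamic Distances

A step from $u$ to a vertex of $\Gamma^+(u)$ may cost $\beta R$ in the slot that we care about. Running a known algorithm on these neighborhoods therefore multiplies its ratio by $\beta$. We can afford only one such step on the route to each vertex.

The algorithm keeps a set $S$ of centers and a set $A$ of *active* vertices, starting from $S=\emptyset$ and $A=V$. It uses two operations.

- To *open* a vertex $u$, add it to $S$ and replace $A$ by $A\setminus\Gamma^+(u)$.
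- To *peel*, replace $A$ by $A^\circ$.

**Lemma 2 (Opening and Peeling).** *After any sequence of operations that includes $j$ peels, $d_t(S,v)\le(\beta+j)R$ for every $v\notin A$ and every slot $t$.*

*Proof.* Use induction on the sequence. If opening $u$ removes $v$, then $d_s(u,v)\le R$ for some $s$, so $d_t(u,v)\le\beta R$ for all $t$. If a peel removes $v$, then $x(\Gamma^-(v)\cap A)<1\le x(\Gamma_t^-(v))$ for each $t$. So $\Gamma^-_t(v)$ contains a vertex $a$ that was already inactive, and $d_t(S,v)\le d_t(S,a)+R$. □

It suffices to empty $A$ within budget, using $\log^* n+O(1)$ peels. The augment phase will do this once the unspent budget is at least $12\mu(A)$. The difficulty is the reduce phase, since the halving arguments of [9, 11] follow several edges in succession.

In their place we measure how far each vertex is from lying in a closed clique of mass 1. We show that one peel saves an amount of budget proportional to the total of these *defects*. We then show that the vertices of small defect behave like CCVs, at an extra cost that is also proportional to the total defect. A constant number of saving rounds pays this cost.

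**Definition 6 (Defect).** *For an active set $A$, write $I(v)=\Gamma^-(v)\cap A$, $m(v)=x(I(v))$ and $m(v,a)=x(I(v)\cup I(a))$. The* defect *of $v$ and the* total defect *of $A$ are*
$$\varphi_A(v)=\sum_{a\in I(v)}x_a\max\{0,\,m(v,a)-1\},\qquad \Phi(A)=\sum_{v\in A}w(v)x_v\,\varphi_A(v).$$

Neither quantity increases when $A$ shrinks. For $v\in A^\circ$ we have $m(v,a)\ge m(v)\ge1$, and so
$$\varphi_A(v)=\sum_{a\in I(v)}x_a\,(m(v,a)-1)\ \ge\ m(v)\,(m(v)-1).\tag{1}$$

**Lemma 3 (Saving the Defect).** *Given an active set $A$, we can in polynomial time open some vertices and then peel once, reaching an active set $A'$, so that the weight opened is at most $\mu(A)-\mu(A')-\Phi(A')/4$.*

*Proof.* For $U\subseteq V$ define
$$\mu_2(U)=\sum_{v\in U}\ \sum_{a\in\Gamma^-(v)\cap U}w(v)x_vx_a,\qquad \Psi(U)=\frac{\mu(U)+\mu_2(U)}2 .$$

First, as long as opening some $u$ would lower $\mu$ of the active set by at least $w(u)$, open it. Let $U_1$ be the resulting active set. Every $u$ now has $w(u)>\mu(\Gamma^+(u)\cap U_1)$. Multiplying by $x_u$ and summing over $u\in U_1$ gives $\mu(U_1)\ge\mu_2(U_1)$. Hence $\Psi(U_1)\le\mu(U_1)$.

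Next, as long as opening some $u$ would lower $\Psi$ of the active set by at least $w(u)$, open it. Let $U_2$ be the result. Each opening removes an active vertex, so there are at most $n$ openings. Their total weight is at most
$$\mu(A)-\mu(U_1)+\Psi(U_1)-\Psi(U_2)\ \le\ \mu(A)-\Psi(U_2).$$

Finally peel, so that $A'=U_2^\circ$. It remains to bound $\Psi(U_2)$ from below. Let $I$ and $m$ refer to $U_2$. Every $u$ has $w(u)>\Psi(U_2)-\Psi(U_2\setminus\Gamma^+(u))$. Opening $u\in U_2$ would delete the term $v$ of $\mu$ exactly when $u\in I(v)$. It would delete the term $(v,a)$ of $\mu_2$ exactly when $u\in I(v)\cup I(a)$. Multiplying by $2x_u$ and summing over $u\in U_2$ gives
$$2\mu(U_2)\ \ge\ \sum_{v\in U_2}w(v)x_v\Big[m(v)+\sum_{a\in I(v)}x_a\,m(v,a)\Big].$$
The bracket is always nonnegative. For $v\in A'$ it equals $2m(v)+\varphi_{U_2}(v)$ by (1), which is at least $2+\varphi_{A'}(v)$. Therefore $2\mu(U_2\setminus A')\ge\Phi(A')$. Since also $\mu_2(U_2)\ge\mu(A')$,
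$$\Psi(U_2)\ \ge\ \mu(A')+\tfrac12\mu(U_2\setminus A')\ \ge\ \mu(A')+\tfrac14\Phi(A').\qquad\square$$

The next lemma replaces the removal of CCVs.

**Lemma 4 (Fractional CCVs).** *Given an active set $A$, we can in polynomial time open vertices of total weight at most $\mu(A)+80\Phi(A)$ and then peel three times, reaching an active set $A'$ with $\mu(A')\le80\Phi(A)$.*

*Proof.* Throughout, $I$, $m$ and $\varphi$ refer to the given set $A$. Let $A_1=A^\circ$, $A_2=A_1^\circ$ and $A_3=A_2^\circ$. Define
$$\delta(u,v)=x\big(I(u)\,\triangle\,I(v)\big),\qquad e(a,v)=\delta(a,v)+x\big(I(v)\setminus\Gamma^+(a)\big).$$
Thus $e(a,v)$ is small when $a$ has nearly the same in-neighbors as $v$ and covers nearly all of them. The function $\delta$ is symmetric and satisfies the triangle inequality, and
$$e(a,v)\le e(a,u)+2\delta(u,v).\tag{2}$$

We first show that
$$\sum_{a\in I(v)\cap A_1}x_a\,e(a,v)\le4\varphi(v)\qquad\text{for every }v\in A_2.\tag{3}$$
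Let $P=I(v)\cap A_1$, so $1\le x(P)\le m(v)$. For $a\in P$ we have $\delta(a,v)=2m(v,a)-m(v)-m(a)\le2(m(v,a)-1)$. By (1), the $\delta$ terms contribute at most $2\varphi(v)$. Exchanging the order of summation, the other terms contribute
$$\sum_{a\in P}x_a\,x\big(I(v)\setminus\Gamma^+(a)\big)=\sum_{u\in I(v)}x_u\,x\big(P\setminus I(u)\big).$$
If $u\in P$, then $x(P\setminus I(u))\le m(v,u)-m(u)\le m(v,u)-1$, so these $u$ contribute at most $\varphi(v)$. The remaining $u$ have mass at most $m(v)-1$, so they contribute at most $(m(v)-1)m(v)\le\varphi(v)$. This proves (3).

Call $v$ a *fractional CCV* if $v\in A_3$ and $\varphi(v)\le1/80$. Its *core* is $K(v)=\{a\in A:e(a,v)\le3/10\}$. Put $\bar x_a=x_a(1+80\varphi(a))$. We claim that $\bar x(K(v))\ge1$.

Let $\eta=1-x(K(v))$, and assume $\eta>0$, since otherwise the claim is clear. Consider
$$J=\{u\in I(v)\cap A_2: e(u,v)\le1/10\}\subseteq K(v).$$
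As $v\in A_3$, the set $I(v)\cap A_2$ has mass at least 1. So (3) gives $x(J)\ge1-40\varphi(v)\ge1/2$. Now take any $u\in J$. By (3) applied to $u$, the vertices $a\in I(u)\cap A_1$ with $e(a,u)\le1/10$ have mass at least $1-40\varphi(u)$. By (2), they all lie in $K(v)$. Hence $\varphi(u)\ge\eta/40$ for every $u\in J$, and
$$\bar x(K(v))\ \ge\ 1-\eta+80\cdot\tfrac12\cdot\tfrac{\eta}{40}=1 .$$

Choose a maximal set of fractional CCVs with pairwise disjoint cores, and open the lightest vertex of each chosen core. By the claim, the vertex opened in $K(v)$ weighs at most $\sum_{a\in K(v)}w(a)\bar x_a$. The total is at most $\mu(A)+80\Phi(A)$.

Let $v'$ be any fractional CCV. Its core meets a chosen core $K(v)$, so $\delta(v,v')\le6/10$. If $a$ is the vertex opened in $K(v)$, then
$$x\big(I(v')\setminus\Gamma^+(a)\big)\le e(a,v)+\delta(v,v')\le9/10 .$$
So $v'$ is inactive after the first peel. After three peels the active set $A'$ is contained in $A_3$ and has no fractional CCV. Every $v\in A'$ therefore has $\varphi(v)>1/80$, which gives $\mu(A')\le80\Phi(A)$. □

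The augment phase applies the weighted greedy analysis of [9, Lemma 3] to fractional weight.

**Lemma 5 (Augment Phase).** *If the unspent budget $B$ is at least $12\mu(A)$, we can empty $A$ in polynomial time, within budget, using at most $\log^* n+1$ peels. With unit weights, $\log^* k+1$ peels suffice.*

*Proof.* If ever $\mu(A)=0$, one peel empties $A$. Otherwise let $A_0=A$, $z=\mu(A_0)$ and $\sigma=B/(2z)\ge6$. A *round* starts with a peel. It then repeatedly opens the vertex $u\in A_0$ that maximizes $\mu(\Gamma^+(u)\cap A)/w(u)$, where $A$ is the current active set. Because $A\subseteq A_0^\circ$,
$$\sum_{u\in A_0}x_u\,\mu(\Gamma^+(u)\cap A)\ge\mu(A),\qquad\text{while}\qquad\sum_{u\in A_0}x_uw(u)=z .$$
So the chosen $u$ has $\mu(\Gamma^+(u)\cap A)\ge w(u)\mu(A)/z$. While $\mu(A)>0$, it follows that $w(u)\le z$, and that opening $u$ multiplies $\mu(A)$ by at most $e^{-w(u)/z}$.

End the round when $\mu(A)=0$, or when the next vertex would take the round's spending above $B/2=\sigma z$. In the second case we have spent more than $(\sigma-1)z$, so $\mu(A)\le ze^{1-\sigma}$. At least half the budget is left. The new value of $\sigma$ is thus at least $\frac\sigma2e^{\sigma-1}\ge2^\sigma$.

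After at most $\log^* n$ rounds, $B\ge n\mu(A)$. Let $U=\{u\in A:x_u\ge1/n\}$, which weighs at most $n\mu(A)$. Every $v\in A^\circ$ has a member of $U$ in $\Gamma^-(v)$. So peeling and then opening $U$ empties $A$.

With unit weights, at most $\log^* k$ rounds give $2k\mu(A)\le B\le k$. Then $x(A)<1$, and one peel finishes. □

**Theorem 1 (Approximation with Dynamic Distances).** *For any number of slots and spread at most $\beta$, asymmetric weighted $k$-center has a deterministic polynomial-time $(\beta+\log^* n+O(1))$-approximation. With unit weights the ratio is $\beta+\log^* k+O(1)$.*

*Proof.* Initially the unspent budget is at least $\mu(V)$. Apply Lemma 3 a total of 4160 times, and let $A$ be the resulting active set. Since $\Phi$ never increases, the unspent budget is at least $\mu(A)+1040\,\Phi(A)$. Lemma 4 then leaves an active set $A'$ and a budget of at least $960\,\Phi(A)\ge12\mu(A')$. Lemma 5 empties $A'$.

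By Lemma 2, the radius is at most $(\beta+\log^* n+4164)R_{\mathsf{OPT}}$. With unit weights, $k$ replaces $n$. □

## 5 Inapproximability Results

Placing two hard instances side by side gives only the larger of their gaps. To obtain the sum we connect them in series. The first part, the *seed*, forces many sets of vertices to lie at distance at least $\beta$ from the centers in one slot. The second part is a tower of hypergraphs, as in [5], fed by these sets instead of by a single root. The seed must tolerate a few extra centers, because a solution may divert the tower's share of the budget to it.

All weights in this section are 1.

**Definition 7 (Seed).** *For an integer $D\ge1$, a $D$-seed for $\psi$ consists of a two-speed graph, an integer $q\ge1$, and a list of at most $Dq$ vertex sets called* ports*, with repetition allowed. It must have these properties.*

1. *If $\psi$ is satisfiable, some set of $q$ centers has radius at most 1 and meets every port.*
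2. *Otherwise, for every set $S$ of at most $q+q/D$ vertices, there is a slot $t$ in which at least $4q$ ports are* far*. A port is far if each of its vertices $v$ has $d_t(S,v)\ge\beta$.*

**Lemma 6 (Adding a Tower).** *Let $n=N^{\lceil\log\log N\rceil}$ and $D\le N$. Suppose that, for every positive integer $Q$, we can build a $D$-seed for $\psi$ whose number of ports is divisible by $Q$, in time $Q^{O(1)}N^{o(\log\log N)}$. Then, for large $N$, we can build in time $n^{O(1)}$ an $n$-vertex two-speed graph with the same slots, and a bound $k$, such that the optimum radius is at most 1 if $\psi$ is satisfiable, and at least $\beta+\log^* n-\log^* D-O(1)$ otherwise.*

*Proof.* With $c$ as in Lemma 1, set
$$r_1=\max\{2D^2,\,c+2\},\qquad r_{i+1}=2^{r_i^{c+1}} .$$
Let $h\ge0$ be the number of indices $i$ with $r_i\le\log\log N$. Since $r_{i+1}^{c+2}\le2^{r_i^{c+2}}$, we have $\log^* r_{h+1}\le h+\log^* D+O(1)$. Also $r_{h+1}>\log\log N$, so
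$$h\ge\log^* n-\log^* D-O(1).$$
Let $Q$ be the product of the numbers of vertices of $H(r_1),\dots,H(r_h)$, and build the seed for this $Q$.

We attach layers $L_1,\dots,L_{h+1}$ to the seed. Layer $L_1$ has one vertex for each port, with an incoming edge from every member of that port. For $1\le i\le h$, identify $L_i$ with the vertex set of a disjoint union of copies of $H(r_i)$. Layer $L_{i+1}$ has one vertex for each hyperedge of this union, with an incoming edge from every member of that hyperedge. The choice of $Q$ makes each identification possible. All new edges are fast in all slots. Set $k=q+\lfloor q/D\rfloor$.

We have $|L_1|/r_1\le q/(2D)$. Moreover $|L_{i+1}|\le2^{r_i^c}|L_i|$ and $r_{i+1}\ge2r_i2^{r_i^c}$, so $|L_i|/r_i$ at least halves from each layer to the next. Hence
$$\sum_{i=1}^{h}|L_i|/r_i\le q/D.\tag{4}$$

Suppose $\psi$ is satisfiable. The $q$ centers of the seed cover the seed and $L_1$ within distance 1. By Lemma 1, some $|L_i|/r_i$ centers in $L_i$ cover $L_{i+1}$. By (4), at most $k$ centers are used.

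Suppose $\psi$ is unsatisfiable, and let $|S|\le k$. No edge leads from the layers into the seed, so in some slot $t$ at least $4q$ ports are far from $S$. Let
$$F_i=\{v\in L_i:d_t(S,v)\ge\beta+i\}.$$
Then $|F_1|\ge4q-|S\cap L_1|$. Deleting from $F_i$ one vertex of each hyperedge contained in $F_i$ leaves a set that contains no hyperedge. By Lemma 1, that set has at most $|L_i|/r_i$ vertices. So $F_i$ contains at least $|F_i|-|L_i|/r_i$ hyperedges. Each of them, as a vertex of $L_{i+1}$, lies in $S$ or in $F_{i+1}$. Therefore
$$|F_{i+1}|\ge|F_i|-|L_i|/r_i-|S\cap L_{i+1}| .$$
Summing and using (4), we get $|F_{h+1}|\ge4q-q/D-k>0$. The radius of $S$ is at least $\beta+h+1$.

It remains to fix the size. We have $h=O(\log^* N)$, and each $H(r_i)$ with $i\le h$ has size $N^{O(\log\log\log N)}$. So $Q$, the seed and the layers all have size $N^{o(\log\log N)}$. Add isolated vertices until there are exactly $n$ vertices, raising $k$ by one for each. Every solution of finite radius must contain all of them. □

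In the theorems below, $\beta=\beta(n)\ge1$ is any rational-valued function computable in time polynomial in $n$.

### Three Time Slots

The first seed is a gap version of the known reduction from three-dimensional matching (see [4]).

**Lemma 7 (Three-Slot Seed).** *There is an absolute constant $D$ such that, for all $\beta$ and $Q$, a three-slot $D$-seed whose number of ports is divisible by $Q$ can be built in time $(QN)^{O(1)}$.*

*Proof.* Take $Q$ disjoint copies of the instance in Fact 1, and let $q$ be the size of each side of the union. Form the complete digraph on the triples. An edge is fast in slot $t$ exactly when its two triples agree in coordinate $t$.

For $a\in X_t$, the *cluster* of $a$ is the set of triples containing $a$. Let $\gamma=\varepsilon_0/5$, and list each of the $3q$ clusters $\lceil4/\gamma\rceil$ times as a port. Set $D=3\lceil4/\gamma\rceil$. A perfect matching meets every cluster, which gives property 1.

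Now let $\psi$ be unsatisfiable and $|S|\le q+q/D\le(1+\gamma)q$. Suppose that, for each $t$, the set $S$ meets more than $(1-\gamma)q$ clusters of $X_t$. For each $t$, deleting fewer than $|S|-(1-\gamma)q$ triples from $S$ makes the $t$th coordinates distinct. Making all three deletions leaves a matching of size more than
$$3(1-\gamma)q-2|S|\ge(1-5\gamma)q ,$$
contrary to Fact 1. So for some $t$ the set $S$ misses at least $\gamma q$ clusters of $X_t$. In slot $t$ every edge entering such a cluster is slow. This gives at least $4q$ far ports. □

**Theorem 2 (Three Slots).** *There is an absolute constant $C$ such that, under* (H)*, no polynomial-time algorithm approximates asymmetric $k$-center with three slots and spread at most $\beta$ within $\beta+\log^* n-C$.*

*Proof.* Given $\psi$, set $n=N^{\lceil\log\log N\rceil}$, compute $\beta(n)$, and apply Lemmas 6 and 7. For large enough $C$, such an algorithm would decide $\psi$ in time $n^{O(1)}=N^{O(\log\log N)}$. □

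Repeating a slot extends the theorem to every fixed $T\ge3$.

### Two Time Slots

Two families of disjoint clusters can be hit optimally by bipartite matching, so the previous seed has no two-slot analogue. We give the slots different roles instead. Slot 1 forces nearly every *group* of vertices to hold exactly one center, which we read as a label. In slot 2, each group beyond the first level can be reached quickly only through a consistency test on two groups of the level before. We show that failed tests persist through $\lceil\beta\rceil$ levels.

**Lemma 8 (Two-Slot Seed).** *Let $b=\lceil\beta\rceil$. There is an integer $D$, independent of $Q$ and satisfying $\log D\le2^{O(2^b)}$, such that a two-slot $D$-seed whose number of ports is divisible by $Q$ can be built in time $(QD)^{O(1)}N^{O(2^b)}$.*

*Proof.* Let $\theta_1=1$ and $\theta_{j+1}=\theta_j^2/8$. Apply Fact 2 with $\varepsilon=\theta_{b+1}=8^{1-2^b}$.

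One copy of the label cover instance gives the following objects. Each $y\in Y$ gives a *group* of vertices $\{(y,a):a\in\Sigma_Y\}$. Each $z\in Z$, ordered pair $y,y'$ of its neighbors (possibly equal), and subset $X\subseteq\Sigma_Z$ give a *test*, which is the vertex set
$$\{(y,a):\pi_{yz}(a)\in X\}\ \cup\ \{(y',a'):\pi_{y'z}(a')\notin X\}.$$
Tests are counted with multiplicity. If $\Delta_Y$ and $\Delta_Z$ are the two degrees, there are $\kappa=\Delta_Y\Delta_Z2^{|\Sigma_Z|}$ times as many tests as groups.

The seed has levels $1,\dots,b$. Level $j$ consists of $\kappa^{j-1}Q$ disjoint copies, and so has $g_j=\kappa^{j-1}Q|Y|$ groups. For $j<b$, fix a bijection between the tests of level $j$ and the groups of level $j+1$. There are two kinds of edges.

- Each group is a complete digraph. These edges are fast in slot 1. In slot 2 they are fast at level 1 and slow at all other levels.
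- For $j<b$, every vertex of a level-$j$ test has an edge to every vertex of the corresponding group of level $j+1$. These edges are slow in slot 1 and fast in slot 2.

Let $q=\sum_jg_j$ and $\lambda=3b\kappa^b/\varepsilon$, so that $3q/\lambda\le\varepsilon g_1$. The ports are the groups of all levels and the tests of level $b$, each listed $4\lambda$ times. Their number is $4\lambda(q+\kappa g_b)$. This is divisible by $Q$, and it is at most $Dq$ for $D=8\lambda\kappa$. The bounds on $D$ and on the running time follow from Fact 2.

Suppose $\psi$ is satisfiable. In every copy choose the centers $(y,\ell(y))$, where $\ell$ satisfies all edges. These meet every group. They also meet every test, through $y$ if $\ell(z)\in X$ and through $y'$ otherwise. So the radius is at most 1 in both slots, and property 1 holds.

Suppose $\psi$ is unsatisfiable and $|S|\le q+q/D$. A group without a center is far in slot 1. If there are at least $q/\lambda$ such groups, we are done. Otherwise, since $|S|\le q+q/\lambda$, at most $2q/\lambda$ groups hold two or more centers. So all but $3q/\lambda\le\varepsilon g_1$ groups hold exactly one center. Call these groups *regular*. Label each regular group by its center, and label the others arbitrarily.

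Call every group of level 1 *cold*. Call a test *failed* if its two groups are cold and the test contains no center. Call a group of level $j+1$ cold if the corresponding test has failed. We claim that
$$d_2(S,v)\ge\min\{\beta,j\}\quad\text{for every }v\notin S\text{ in a cold group of level }j.\tag{5}$$
This is clear for $j=1$. For $j>1$, the last edge of a path from $S$ to $v$ is either slow, or comes from a vertex of a failed test of level $j-1$. So (5) follows by induction. In particular, the failed tests of level $b$ are far in slot 2.

We now show by induction that at least a $\theta_{j+1}$ fraction of the tests of level $j$ fail. At least a $\theta_j$ fraction of the groups of level $j$ are cold, so at least a $\theta_j-\varepsilon$ fraction are both cold and regular. Choose a test $(z,y,y',X)$ of this level uniformly at random.

By biregularity and the Cauchy–Schwarz inequality, $y$ and $y'$ are both cold and regular with probability at least $(\theta_j-\varepsilon)^2$. Their labels have the same projection to $z$ with probability at most $\varepsilon$. Otherwise, labeling each $z$ from a random neighbor would satisfy more than an $\varepsilon$ fraction of the edges in expectation. When the projections differ, with probability $1/4$ the set $X$ omits the first and contains the second. If both groups are regular, the test then contains no center. So the test fails with probability at least
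$$\frac{(\theta_j-\varepsilon)^2-\varepsilon}4\ \ge\ \frac{\theta_j^2-3\varepsilon}4\ \ge\ \frac{\theta_j^2}8=\theta_{j+1},$$
where we used $\varepsilon\le\theta_j^2/8$.

At level $b$, at least $\varepsilon\kappa g_b\ge q/\lambda$ tests fail. They give at least $4q$ far ports in slot 2. □

**Theorem 3 (Two Slots).** *There is an absolute constant $C$ with the following property. Suppose $\beta\le\frac12\log\log\log n$ for all large $n$. Under* (H)*, no polynomial-time algorithm approximates asymmetric $k$-center with two slots and spread at most $\beta$ within $\beta+\log^* n-\log^*\beta-C$.*

*Proof.* Set $n=N^{\lceil\log\log N\rceil}$ and $b=\lceil\beta(n)\rceil$. Then $2^b=O(\sqrt{\log\log N})$. For large $N$, the seed of Lemma 8 therefore has $D\le N$ and is built in time $Q^{O(1)}N^{o(\log\log N)}$. It also has $\log^* D\le\log^*\beta+O(1)$. Apply Lemma 6 as in Theorem 2. □

Taking $\beta=\max\{1,\lfloor\frac12\log\log\log n\rfloor\}$ shows that the dynamic-distance entry in the table of [9] cannot be made a true $O(\log^* n)$-approximation.

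**Corollary 1 (Extra Centers Are Necessary).** *Under* (H)*, asymmetric $k$-center with two slots and unrestricted spread has no polynomial-time $o(\log\log\log n)$-approximation that opens at most $k$ centers.*

## References

[1] A. Archer. Two $O(\log^* k)$-approximation algorithms for the asymmetric $k$-center problem. In *Proc. IPCO*, LNCS 2081, pages 1–14, 2001.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45:501–555, 1998.

[3] R. Bhatia, S. Guha, S. Khuller, and Y. Sussmann. Facility location with dynamic distance functions. *J. Comb. Optim.*, 2:199–217, 1998.

[4] D. Chakrabarty, J. Conroy, and A. Sarkar. Clustering in varying metrics. arXiv:2510.07860, 2025.

[5] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. *JACM*, 52:538–551, 2005.

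[6] I. Dinur, V. Guruswami, and S. Khot. Vertex cover on $k$-uniform hypergraphs is hard to approximate within factor $(k-3-\varepsilon)$. Technical Report 02-027, ECCC, 2002.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34:1129–1146, 2005. Lemma numbers follow arXiv:cs/0304026.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 45:634–652, 1998.

[9] I. L. Gørtz and A. Wirth. Asymmetry in $k$-center variants. In *Proc. APPROX*, LNCS 2764, pages 59–70, 2003.

[10] D. Hochbaum and D. Shmoys. A best possible heuristic for the $k$-center problem. *Math. Oper. Res.*, 10:180–184, 1985.

[11] R. Panigrahy and S. Vishwanathan. An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem. *J. Algorithms*, 27:259–268, 1998.

[12] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 4:133–157, 1994.

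[13] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.
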